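# Charting the Query Landscape of Attention: Ellipsoids and Sharp Head-Dimension Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. (2024) compared attention kernels by training only the query matrix of a one-layer Transformer, and concluded that the Gaussian kernel behaves better than Softmax. Their guarantee is local and needs a head dimension $d$ of at least the sequence length $n$. We answer two global questions about the same model. (1) For which keys is the loss free of spurious local minima and valleys, whatever the values and labels? (2) How large must $d$ be for random keys to qualify?

For generic keys with $n\ge d+3$, Softmax attention is free of spurious local minima exactly when the keys lie on an ellipsoid. It is then free of spurious valleys exactly when every two keys span an edge of their convex hull. For normally distributed keys this gives the sharp threshold $d\sim2\sqrt n$. Normalizing the keys removes all spurious local minima and lowers the sharp threshold for valleys to $d\sim 2\ln n/\ln(5/4)$. The Gaussian kernel admits spurious local minima for every set of three or more keys in every dimension, so the global comparison of the two kernels reverses the local one.

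## 1 Introduction

An attention head retrieves information by moving a query among a set of keys. The loss is non-convex in the query, and the number $n$ of keys is usually far larger than their dimension $d$. It is therefore natural to ask how many keys a head can hold before a query can get stuck.

Song et al. [1] isolate this issue by freezing the keys and values and training only $W^Q$, with one scalar output per token. For the Gaussian kernel they prove that gradient descent (GD) converges linearly from a small initial residual. For Softmax they prove a descent inequality and exhibit a stationary point with positive loss. They assume that the Jacobian of the attention scores has full row rank. This forces $d\ge n$, because the $n$ scores of a token depend only on its $d$ query coordinates. The landscape for $d<n$, or far from a solution, is left open.

We determine when that landscape is benign. The starting point is that, for keys of equal norm, the numerator and denominator of Softmax attention solve the same equation $\Delta u=\lambda u$. Their ratio therefore obeys a maximum principle. We make three contributions.

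- We give exact geometric conditions on the keys for Softmax attention to have no spurious local minima and no spurious valleys. Under the first condition, bounded GD trajectories generically reach zero loss at a linear rate.
- We find the largest sequence length with a benign landscape for random keys. It is $(1+o(1))\,d^2/4$ without normalization, and $(5/4)^{d/2}$ up to polynomial factors with it.
- We show that no head dimension, and no choice of three or more distinct keys, makes the Gaussian kernel benign.

## 2 Related Work

Wu et al. [2] and Song et al. [1] prove global convergence of shallow Transformers under conditions on the initialization. Gabet et al. [3] show that all local minima are global for a population risk on Gaussian mixtures. Tarzanagh et al. [4] show that attention weights can diverge along locally optimal max-margin directions. Normalization of queries and keys was proposed by Henry et al. [5], and Brody et al. [6] observed that layer normalization lets every key receive the highest score.

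The Softmax output is also the expected reward of a log-linear bandit policy. Global optimality is known there in the tabular case [7], and under conditions that tie the features to the ordering of the rewards [8, 9]. To our knowledge, the best earlier landscape guarantee that holds for all values is affine independence of the keys, which needs $n\le d+1$. We replace it with a condition that is generically necessary and sufficient.

Saunderson, Parrilo and Willsky [10] conjectured that $n$ Gaussian points lie on a centered ellipsoid up to $n\sim d^2/4$. After an approximate version by Bandeira and Maillard [11], this was proved independently in [12, 13, 14]. Our constant $1/4$ comes from these works. We supply the link with attention and extend the impossibility result to ellipsoids with arbitrary center, which our converse needs.

Feliu and Telek [15] and Telek [16] bound the number of regions on which an exponential sum has a given sign. Lemma 4 is a bound of this type, and the convex sets in its proof appear in [15]. The mean value property of $\Delta u=\lambda u$ is classical [17], and the martingale we use is the one underlying stochastic localization [18]. The notion of a spurious valley follows Venturi et al. [19]. Neighborliness of polytopes with exponentially many random vertices was studied by Bárány and Füredi [20]; we are not aware of an earlier proof of the constant $5/4$.

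## 3 Notations and Problem Description

We use the model of [1]. There are $N$ samples $X_i\in\mathbb R^{n\times D}$ with labels $y_i\in\mathbb R^n$, where $n\ge2$. Head $h\le H$ has weights $W_h^Q,W_h^K,W_h^V\in\mathbb R^{D\times d}$ and a fixed output vector $W_h^O\in\mathbb R^d$. The queries $q_{ihs}$ and keys $k_{ihj}$ are the rows of $X_iW_h^Q$ and $X_iW_h^K$. The scalar values $v_{ihj}$ are the entries of $X_iW_h^VW_h^O$.

We call $(k_{ihj})_{j\le n}$ a *key set*. Dropping $i$ and $h$, a head computes

$$
\text{Softmax: }\ g(q)=\sum_j p_j(q)v_j,\qquad p_j(q)=\frac{e^{\langle q,k_j\rangle/\sqrt d}}{\sum_l e^{\langle q,k_l\rangle/\sqrt d}},
$$

$$
\text{Gaussian: }\ g(q)=\sum_j v_j\,e^{-\|q-k_j\|^2/(2\sqrt d)}.
$$

The loss is

$$
f=\frac12\sum_{i,s}r_{is}^2,\qquad r_{is}=\sum_h g_{ih}(q_{ihs})-y_{is}.
$$

We assume throughout that the stacked matrix $X\in\mathbb R^{Nn\times D}$ has linearly independent rows and that every $W_h^O\neq0$. This is the large-embedding regime $D\ge Nn$ considered in [1]. Except in Corollary 1, only $W^Q$ is trained and the keys within each key set are distinct. *Key normalization* replaces each key $k$ by $k/\|k\|$ and leaves the queries unchanged.

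A *spurious local minimum* is a local minimum, strict or not, at which $f>\inf f$. A *spurious valley* is a connected component of some set $\{f<c\}$ on which the infimum of $f$ exceeds $\inf f$. Valleys also capture bad regions that extend to infinity. The landscape is *benign* if neither occurs, for every $W^V$ and $y$.

An *ellipsoid* is a surface $\{k:(k-m)^\top A(k-m)=1\}$ with $A\succ0$. Two keys $k_j,k_l$ span an *edge* if some $w$ satisfies

$$
\langle w,k_j\rangle=\langle w,k_l\rangle>\langle w,k\rangle\quad\text{for all other keys }k.
$$

A key set is *2-neighborly* if every pair spans an edge.

## 4 Landscape and Convergence Analysis

We first characterize the benign key sets for Softmax, then apply the characterization to random keys, and finally compare the two kernels. The proofs are in the Appendix.

### 4.1 Exact conditions for Softmax attention

**Theorem 1.** *Consider Softmax attention.*

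*(1) If every key set lies on an ellipsoid, then $f$ has no spurious local minimum, for any $W^V$ and $y$.*

*(2) Let $n\ge d+3$. There is a null set $\mathcal N\subset(\mathbb R^d)^n$ with the following property. If some key set is outside $\mathcal N$ and lies on no ellipsoid, then there are $W^V$ and $y$ for which $\min f=0$ and $f$ has both a spurious local minimum and a spurious valley. For $H=1$, this holds on a nonempty open set of pairs $(W^V,y)$.*

Normalized keys always satisfy the hypothesis of part (1). The conclusion then extends to training all the weights.

**Corollary 1.** *Consider Softmax attention with key normalization, with any $H\ge1$ and any $n,d\ge2$. Regard $f$ as a function of $(W^Q,W^K,W^V)$ on the set where no key vanishes. Then every local minimum has zero loss.*

Theorem 1 does not exclude valleys that extend to infinity. These are governed by the edges of the convex hull.

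**Theorem 2.** *Consider Softmax attention, and suppose every key set lies on an ellipsoid. Then the landscape is benign if and only if every key set is 2-neighborly.*

**Remark 1.** For $n\ge d+3$ and almost every $W^K$, the two theorems combine into one statement. The landscape is benign if and only if every key set is the vertex set of a 2-neighborly polytope inscribed in an ellipsoid.

We next consider the update $W^Q_{t+1}=W^Q_t-\eta\nabla f(W_t^Q)$. For Softmax attention, $L=\sup\|\nabla^2f\|$ is finite.

**Theorem 3.** *Consider Softmax attention, and suppose every key set lies on an ellipsoid. For almost every $W^V$, almost every $y$, every $0<\eta<1/L$ and almost every $W_0^Q$, one of the following holds:*

*(1) $\|W_t^Q\|\to\infty$;*

*(2) $W_t^Q$ converges, and $f(W_t^Q)\le C\theta^t$ for some $C$ and $\theta<1$ depending on the trajectory.*

**Remark 2.** Theorem 3(2) of [1] assumes bounded iterates and obtains a descent inequality. In our setting the same assumption generically gives linear convergence to zero loss, with no condition on the initial residual. We do not rule out divergence, which is the behavior studied in [4].

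### 4.2 Sharp thresholds for the head dimension

Suppose each key set consists of $n$ independent $N(0,I_d)$ vectors. This is the case, for example, if $X$ has independent standard normal entries and each $W_h^K$ has orthonormal columns.

**Theorem 4.** *Consider Softmax attention with such keys. Fix $N$, $H$ and $\varepsilon>0$. Each of the following holds with probability tending to one as $d\to\infty$.*

*(1) Without normalization, the landscape is benign if $n\le(1-\varepsilon)d^2/4$. If $n\ge(1+\varepsilon)d^2/4$, some $W^V$ and $y$ give $\min f=0$ and a spurious local minimum.*

*(2) With key normalization, the landscape is benign if $n\le d^{-2}(5/4)^{d/2}$. If $n\ge d^3(5/4)^{d/2}$, some $W^V$ and $y$ give $\min f=0$ and a spurious valley.*

**Remark 3.** The critical head dimension is $(2+o(1))\sqrt n$ in the first case. In the second it is

$$
\frac{2\ln n}{\ln(5/4)}+O(\ln\ln n)\approx8.96\ln n.
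$$

When $n$ is polynomial in $d$, the keys already have equal norms up to a factor $1+o(1)$. Removing this small fluctuation raises the admissible sequence length from quadratic to exponential in $d$.

### 4.3 Softmax vs Gaussian kernel: the Gaussian landscape is never benign

**Theorem 5.** *Consider Gaussian attention with $n\ge3$, any $d\ge1$ and any distinct keys. There are $W^V$ and $y$ for which $\min f=0$ and $f$ has both a spurious local minimum and a spurious valley. For $H=1$, this holds on a nonempty open set of pairs $(W^V,y)$.*

This is consistent with Theorem 3(1) of [1], which starts from a small residual. The obstruction is a *trap*, by which we mean a compact set $\Omega\subset\mathbb R^d$ with

$$
\max_{\partial\Omega}g<\max_\Omega g<\sup g. \tag{1}
$$

**Remark 4.** For separated keys, Gaussian traps need no special values. Suppose the keys are at distance at least $2\rho$ from each other, and put $\delta=\|v\|_1e^{-\rho^2/(2\sqrt d)}$. If $2\delta<v_j<\max_l v_l-2\delta$, then the ball of radius $\rho$ around $k_j$ is a trap. Indeed, $g\le\delta$ on its boundary, $g\le v_j+\delta$ inside it, and $g(k_l)\ge v_l-\delta$ for every $l$. For the unnormalized keys of Theorem 4 with $n$ polynomial in $d$, we may take $\rho=\sqrt d/2$ with high probability. This gives $\delta=\|v\|_1e^{-\sqrt d/8}$.

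**Example.** In the Softmax counterexample of [1], the values are $X_1W^VW^O=(3,3)^\top$. The loss is then constant in $W^Q$, so the stationary point is a global minimizer over $W^Q$.

For an actual spurious minimum, take $H=d=1$, keys $(-1,0,1,2)$ and values $(-2,5,-4,1)$. Then $g(0)=g'(0)=0$ and $g''(0)=-1/2$, while $g(q)\to1$ as $q\to\infty$. A token with label $1/2$ can be fitted exactly, yet its loss has a strict local minimum at $q=0$.

## 5 Conclusion and Future Work

Two properties of the keys decide whether the query landscape of Softmax attention is benign: lying on an ellipsoid and being 2-neighborly. They yield sharp head-dimension thresholds and show a large benefit from key normalization. The Gaussian kernel has no benign regime once $n\ge3$.

Our analysis uses a scalar output and $D\ge Nn$, and the converse statements choose the values after seeing the keys. It remains open to treat vector outputs and smaller embeddings, to find the thresholds for values independent of the keys, and to decide when GD stays bounded.

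## A Appendix

### A.1 Notations and cited results

By the assumptions on $X$ and $W^O$, the linear maps from $W^Q$, $W^K$ and $W^V$ to the queries, keys and values are onto. They are therefore open, and paths lift through them. So we may treat the queries, keys and values as free variables. Each query enters exactly one residual.

For Softmax we absorb $1/\sqrt d$ into $q$ and write

$$
u_a(q)=\sum_j a_je^{\langle q,k_j\rangle},\qquad\text{so that}\qquad g-c=\frac{u_{v-c\mathbf 1}}{u_{\mathbf 1}}. \tag{2}
$$

Given $q$, put $a_j=p_j(q)(v_j-g(q))$. Differentiating (2) with $c=g(q)$ gives

$$
\sum_j a_j=0,\qquad \nabla g(q)=\sum_j a_jk_j,\qquad \nabla^2g(q)=\sum_j a_jk_jk_j^\top\ \text{ if }\nabla g(q)=0. \tag{3}
$$

An invertible affine change $k\mapsto Bk+b$ replaces $g(q)$ by $g(B^\top q)$, and $u_a(q)$ by $e^{\langle q,b\rangle}u_a(B^\top q)$. Hence, in Lemmas 1 and 4, keys on an ellipsoid may be taken to be unit vectors.

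We write "w.h.p." for "with probability tending to one". We use three results from the literature.

**Fact A** ([14, Theorem 1.2], Gaussian case). Let $k_1,\dots,k_n$ be independent $N(0,I_d)$ vectors with $n/d^2\to\alpha\in(0,\infty)$. If $\alpha<1/4$, then w.h.p. some $R\succ0$ satisfies $k_j^\top Rk_j=1$ for all $j$. If $\alpha>1/4$, then

$$
\Gamma=\inf_{R\succeq0,\ \operatorname{tr}R=d}\ \inf_{r\ge0}\ \frac1n\sum_j\Big(\frac{k_j^\top Rk_j}{\sqrt d}-r\Big)^2
$$

converges in probability to a positive constant.

**Fact B** (the $\varepsilon$-net theorem [21]). There is an absolute constant $C$ such that the following holds for every distribution on $\mathbb R^d$ and every $\mu\in(0,1/2)$. With probability at least $1-e^{-d}$, a sample of at least $C(d/\mu)\ln(1/\mu)$ independent points meets every closed half-space of measure at least $\mu$.

**Fact C** ([22, 23]). Let $f$ be real analytic with $\|\nabla^2f\|\le L$, and let $0<\eta<1/L$. Every GD trajectory either tends to infinity in norm or converges to a critical point. The initial points whose trajectories converge to a point where $\nabla^2f$ has a negative eigenvalue form a null set.

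### A.2 Lemmas for Theorems 1–3

**Lemma 1.** *Consider Softmax attention with keys on an ellipsoid, not necessarily distinct. If $g$ has a local extremum, then $g$ is constant. At any critical point, $\nabla^2g$ is zero or has eigenvalues of both signs.*

**Lemma 2.** *For either kernel, suppose some $g_{ih}$ has a trap for some choice of values. Then there are $W^V$ and $y$ for which $\min f=0$ and $f$ has a spurious local minimum and a spurious valley. For $H=1$, this holds on a nonempty open set of pairs $(W^V,y)$.*

An *affine dependence* of the keys is a vector $a$ with $\sum_j a_j=0$ and $\sum_j a_jk_j=0$. We call it a *certificate* if also $\sum_j a_jk_jk_j^\top\prec0$.

**Lemma 3.** *Let $n\ge d+1$. Outside a null set, every key set that lies on no ellipsoid has a certificate.*

**Lemma 4.** *Let the keys be distinct and lie on an ellipsoid, and let $a\in\mathbb R^n$. Form a graph on $\{j:a_j>0\}$ by joining $j$ and $l$ when $k_j,k_l$ span an edge. Then $\{u_a>0\}$ has at most as many connected components as this graph.*

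### A.3 Proof of Theorem 1 and Corollary 1

**Part (1).** Consider a local minimum of $f$ and a token with $r_{is}\ne0$. For each $h$, the query $q_{ihs}$ is a local extremum of $g_{ih}$. By Lemma 1 all these functions are constant, so $r_{is}$ does not depend on $W^Q$. Thus every term of $f$ is either zero or constant, and the minimum is global.

**Part (2).** Let $\mathcal N$ consist of the null set of Lemma 3 and the key sets with $d+1$ keys on a hyperplane.

It suffices to find a certificate $a$ with $a_j>0$ at some vertex $k_j$ of the convex hull. Indeed, take $v=a$. By (3), the origin is a strict local maximum of $g$, with $g(0)=0$. If $w$ exposes the vertex $k_j$, then $g(tw)\to a_j>0$ as $t\to\infty$. So a small ball around the origin is a trap, and Lemma 2 applies.

If every key is a vertex, the certificate from Lemma 3 works, since it is nonzero and sums to zero.

Otherwise some key $z$ is not a vertex. By Carathéodory's theorem and general position, it is interior to a simplex $T$ spanned by $d+1$ vertices. We claim that there are $d+2$ keys which form a simplex with an interior point and which omit some vertex of the hull.

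- If the hull has a vertex outside $T$, take $z$ and the vertices of $T$.
- If not, the hull is $T$, and there is a second interior key $z'$ because $n\ge d+3$. By general position, $z'$ is interior to a simplex obtained from $T$ by replacing one vertex with $z$. Take that simplex and $z'$.

Write the interior point as $k_m=\sum_l\lambda_lk_l$, where the sum runs over the chosen simplex, $\lambda_l>0$ and $\sum_l\lambda_l=1$. The affine dependence with $a_m=1$ and $a_l=-\lambda_l$ is a certificate, because

$$
\sum_j a_jk_jk_j^\top=-\sum_l\lambda_l(k_l-k_m)(k_l-k_m)^\top\prec0.
$$

The simplex affinely spans $\mathbb R^d$, so some affine dependence has coefficient $1$ at the omitted vertex. Adding a small positive multiple of it to $a$ gives the required certificate. ∎

**Proof of Corollary 1.** Normalization is continuous and open, so we may use the unit keys as variables. Suppose a local minimum has $r_{is}\neq0$. Fix a head and drop $i,h$. Any sufficiently close point with the same residuals is again a local minimum.

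By Lemma 1, $g$ is constant, so moving $q_s$ changes no residual. Hence

$$
\frac{\partial f}{\partial v_j}=\sum_t r_tp_j(q_t)
$$

vanishes for all nearby $q_s$. Every $p_j$ is then locally constant. Since $p_j/p_l=e^{\langle q,k_j-k_l\rangle}$, all keys equal one unit vector $k$. This conclusion holds at every local minimum with $r_s\neq0$.

Let $\bar v$ be the mean of the values, and let $\Pi$ project onto $k^\perp$, which is nonzero because $d\ge2$. The gradient of $f$ in $k_j$ along the sphere is

$$
\frac1n(v_j-\bar v)\,\Pi\sum_t r_tq_t.
$$

It too vanishes for all nearby $q_s$, so all the values are equal. We can therefore move one key slightly without changing any residual. This gives a local minimum with $r_s\ne0$ and unequal keys, a contradiction. ∎

### A.4 Proof of Theorem 2

**Sufficiency.** Theorem 1(1) excludes spurious local minima, so we consider valleys. By (2) and Lemma 4, every set $\{g_{ih}>c\}$ or $\{g_{ih}<c\}$ is connected. These sets are open, so they are path connected.

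Start from a point with $f<c$, fix $\delta>0$, and treat the tokens one at a time. Tokens with zero residual are left alone. Suppose $r_{is}<0$; the other sign is symmetric.

For each $h$ in turn, move $q_{ihs}$ to a point where $g_{ih}>\sup g_{ih}-\delta$. Use a path on which $g_{ih}$ stays above its initial value minus $\delta$, and stop early if $r_{is}$ reaches zero.

During this motion $|r_{is}|$ exceeds its initial value by at most $H\delta$. At the end, $|r_{is}|\le\inf|r_{is}|+H\delta$. For small $\delta$ the whole path therefore stays in $\{f<c\}$, and its final loss tends to $\inf f$ as $\delta\to0$. So the component of the starting point is not spurious.

**Necessity.** Suppose $k_1,k_2$ do not span an edge in the key set of sample $i$ and head $h$. Give this head the values $(2,1,-4,\dots,-4)$, and set all other values to zero. The resulting function $g$ has three properties.

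- On the hyperplane $\langle q,k_1\rangle=\langle q,k_2\rangle$, some $l\ge3$ has $p_l\ge p_1=p_2$, so $g<0$.
- On the open half-space where $p_2>p_1$, we have $g\le2p_1+p_2\le3/2$.
- Every key is a vertex. Hence $g$ approaches $1$ within that half-space, and $\sup g=2$.

Set $y_{i1}=7/4$, and choose all other labels to be attainable. Then $\min f=0$. Take a point where $q_{ih1}$ is in the half-space, $g(q_{ih1})>0$, and all other residuals vanish. Its component in $\{f<\frac12(7/4)^2\}$ cannot cross the hyperplane. So $f\ge1/32$ on that component, which is a spurious valley. ∎

### A.5 Proof of Theorem 3

The derivatives of $g$ are polynomials in the bounded quantities $p_j$, so $L<\infty$.

Fix a key set and let $E\ne\{0\}$ be the span of its differences. The function $g$ depends only on the projection of $q$ onto $E$. Consider the map from $E\times\mathbb R^n$ to $E$ given by

$$
(q,v)\mapsto\nabla g(q)=\sum_j v_jp_j(q)\Big(k_j-\sum_l p_l(q)k_l\Big).
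$$

For each $q$ it is linear and onto in $v$. By parametric transversality, for almost every $v$ all critical points of $g|_E$ are nondegenerate. By Lemma 1, their Hessians have eigenvalues of both signs. For almost every $W^V$ this holds for all the $g_{ih}$, and we fix such a $W^V$.

By Sard's theorem, for almost every $y$ each $y_{is}$ is a regular value of $(q_h)_h\mapsto\sum_h g_{ih}(q_h)$. Fix such a $y$.

At a critical point of $f$ with $r_{is}\ne0$, we have $\nabla g_{ih}(q_{ihs})=0$. The Hessian block of $f$ in $q_{ihs}$ is then $r_{is}\nabla^2g_{ih}$, which has a negative eigenvalue. By Fact C, almost every trajectory either tends to infinity or converges to a zero of $f$.

Near a zero of $f$, regularity gives $\sum_h\|\nabla g_{ih}(q_{ihs})\|^2\ge\delta$ for all $i,s$ and some $\delta>0$. Let $\sigma>0$ be the least singular value of the map from $W^Q$ onto the queries. Then $\|\nabla f\|^2\ge2\sigma^2\delta f$ in that neighborhood. For large $t$, the descent inequality gives

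$$
f(W^Q_{t+1})\le f(W^Q_t)-\frac\eta2\|\nabla f(W^Q_t)\|^2\le(1-\eta\sigma^2\delta)f(W^Q_t).\qquad∎
$$

### A.6 Lemmas for Theorem 4

**Lemma 5.** *If $n/d^2\to\alpha\in(1/4,\infty)$, then w.h.p. $n$ independent $N(0,I_d)$ vectors lie on no ellipsoid, whatever its center.*

**Lemma 6.** *Suppose that, among $n\ge5$ unit vectors, every five have Gram determinant greater than $(4/5)^5$. Then the vectors are 2-neighborly.*

### A.7 Proof of Theorem 4

Since $NH$ is fixed, it suffices to treat one key set. Lying on an ellipsoid and being 2-neighborly both pass to subsets. We may therefore take $n$ at the endpoint of each stated range.

**Part (1).** Above the threshold, the keys are almost surely outside $\mathcal N$, so Lemma 5 and Theorem 1(2) give the claim.

Below the threshold, Fact A supplies an ellipsoid, and by Theorem 2 it remains to check the edges. Let $w$ be the least-norm solution of $\langle w,k_1\rangle=\langle w,k_2\rangle=1$. Except with probability $e^{-cd}$, the matrix with rows $k_1,k_2$ has least singular value at least $\sqrt d/2$, and then $\|w\|^2\le8/d$. Given such a $w$, each other key satisfies $\langle w,k_l\rangle\ge1$ with probability at most $e^{-d/16}$. A union bound over pairs and triples shows that the keys are 2-neighborly w.h.p.

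**Part (2), small $n$.** The keys are now uniform on the unit sphere. By Gram–Schmidt, the Gram determinant $G$ of five keys is distributed as $\prod_{s=1}^4\beta_s$, with independent $\beta_s\sim\mathrm{Beta}(\frac{d-s}2,\frac s2)$. For $t=(d-5)/2$,

$$
\mathbb E\,G^{-t}=\prod_{s=1}^4\frac{B(\frac{5-s}2,\frac s2)}{B(\frac{d-s}2,\frac s2)}=O(d^5).
$$

By Markov's inequality and a union bound, the probability that some five keys have $G\le(4/5)^5$ is

$$
O\big(n^5d^5(4/5)^{5d/2}\big)=O(d^{-5}).
$$

Lemma 6 and Theorem 2 show that the landscape is benign w.h.p.

**Part (2), large $n$.** For a unit vector $e$ and fixed $t\in(0,1)$, integrating the density of $\langle e,k\rangle$ over $[t,t+1/d]$ gives

$$
\mathbb P(\langle e,k\rangle\ge t)\ge c_t\,d^{-1/2}(1-t^2)^{d/2}. \tag{4}
$$

Split the keys into two halves. In the first half, the events $\langle k_j,k_l\rangle\le-3/5$ are pairwise independent by rotation invariance. By (4), each has probability at least $cd^{-1/2}(4/5)^d$, so their expected number tends to infinity. By Chebyshev's inequality, one of them occurs w.h.p. The midpoint of that pair has norm at most $1/\sqrt5$.

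Now apply (4) with $t=1/\sqrt5$. By Fact B, $O(d^{5/2}(5/4)^{d/2})$ points suffice w.h.p. to meet every cap $\{\langle e,\cdot\rangle\ge1/\sqrt5\}$. The second half has more points than that.

So for every $w$ with $\langle w,k_j\rangle=\langle w,k_l\rangle$, some key $z$ in the second half satisfies

$$
\langle w,z\rangle\ge\frac{\|w\|}{\sqrt5}\ge\Big\langle w,\frac{k_j+k_l}2\Big\rangle=\langle w,k_j\rangle.
$$

Thus $k_j,k_l$ do not span an edge. The construction in Section A.4 gives a spurious valley with $\min f=0$. ∎

### A.8 Proof of Theorem 5

By Lemma 2, it suffices to construct a trap. Rescale so that the kernel is $e^{-\|q-k\|^2/2}$. Choose three keys, with $k_1$ the middle one if they are collinear, and translate so that $k_1=0$.

For $j=2,3$ write $k_j=\ell_je_j$ with $\ell_j>0$ and $\|e_j\|=1$. Then $\langle e_2,e_3\rangle<1$, so we can fix $\theta$ with $\max(0,\langle e_2,e_3\rangle)<\theta<1$. For large $R$, take

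$$
v_1=-1,\qquad v_2=e^{\ell_2^2/2-\ell_2R},\qquad v_3=e^{\ell_3^2/2-\ell_3\theta R},
$$

and set the other values to zero. Then

$$
g(q)=e^{-\|q\|^2/2}\Big(-1+e^{\ell_2(\langle q,e_2\rangle-R)}+e^{\ell_3(\langle q,e_3\rangle-\theta R)}\Big).
$$

Let $\Omega=\{q:\|q\|\le R+2,\ \langle q,e_2\rangle\ge R-1\}$. As $R\to\infty$, we have $q/R\to e_2$ uniformly on $\Omega$, so the last exponential tends to zero there. For large $R$ it follows that $g<0$ on the flat part of $\partial\Omega$, and that

$$
\max_{\partial\Omega}g\le e^{2\ell_2-(R+2)^2/2},\qquad \max_\Omega g\le e^{2\ell_2-(R-1)^2/2}.
$$

Evaluating $g$ at $(R+1)e_2\in\Omega$ and at $(\theta R+1)e_3$ gives

$$
\max_\Omega g\ge(e^{\ell_2}-1)e^{-(R+1)^2/2},\qquad \sup g\ge(e^{\ell_3}-1)e^{-(\theta R+1)^2/2}.
$$

For large $R$, these four bounds imply (1). ∎

### A.9 Proof of the lemmas in Section A.2

**Proof of Lemma 1.** Take the keys to be unit vectors. For $\omega$ uniform on the unit sphere, $m(\rho)=\mathbb E\,e^{\rho\langle\omega,k_j\rangle}$ does not depend on $j$. Hence

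$$
\mathbb E\,u_a(q+\rho\omega)=m(\rho)\,u_a(q).
$$

Let $q$ be a local extremum of $g$, and put $a=v-g(q)\mathbf 1$. By (2), $u_a(q)=0$ and $u_a$ does not change sign near $q$. Its averages over small spheres around $q$ vanish, so $u_a$ vanishes near $q$. By analyticity $u_a\equiv0$, and $g$ is constant.

At a critical point, take $a$ as in (3). Then $\operatorname{tr}\nabla^2g=\sum_j a_j\|k_j\|^2=0$, which gives the second claim. The affine change of keys preserves the signs of the eigenvalues. ∎

**Proof of Lemma 2.** Let $\Omega$ be a trap of $g=g_{ih}$. Set the values of the other heads in sample $i$ to zero, and choose $y_{i1}$ strictly between $\max_\Omega g$ and $\sup g$. In the other samples, choose values that make the output nonconstant. Choose every remaining label in the interior of the range of its output. Then $\min f=0$.

Take a point where $q_{ih1}$ maximizes $g$ over $\Omega$ and all other residuals vanish. Its loss is $\frac12(y_{i1}-\max_\Omega g)^2>0$. This is the minimum of $f$ on the open set $\{q_{ih1}\in\operatorname{int}\Omega\}$, so the point is a spurious local minimum.

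When $q_{ih1}\in\partial\Omega$, the loss is at least $c=\frac12(y_{i1}-\max_{\partial\Omega}g)^2$, which is strictly larger. So the component of $\{f<c\}$ through our point stays in that open set and is a spurious valley.

For $H=1$, the argument uses only strict inequalities, which persist under small changes of $(W^V,y)$. ∎

**Proof of Lemma 3.** The set $\mathcal E$ of key sets that lie on an ellipsoid is semialgebraic by the Tarski–Seidenberg theorem. Therefore $\overline{\mathcal E}\setminus\mathcal E$ has smaller dimension than $\mathcal E$ [24, §2.8] and is null. The key sets contained in a hyperplane also form a null set. It suffices to show that a key set with no certificate, and not contained in a hyperplane, belongs to $\overline{\mathcal E}$.

As $a$ ranges over the affine dependences, the matrices $\sum_j a_jk_jk_j^\top$ form a subspace. It misses the open cone of negative definite matrices. By separation, it is orthogonal to some nonzero $A\succeq0$.

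The vector $(k_j^\top Ak_j)_j$ is thus orthogonal to every affine dependence, so it is an affine function of the keys. In other words, all keys are zeros of some

$$
\phi(k)=k^\top Ak+\langle b,k\rangle+c.
$$

If $\nabla\phi(k_j)=0$ for some $j$, then $\phi(k)=(k-k_j)^\top A(k-k_j)$, whose zeros lie in a hyperplane. This is excluded. By the implicit function theorem, there are zeros $k_j(\epsilon)$ of $\phi+\epsilon\|\cdot\|^2$ that tend to $k_j$ as $\epsilon\downarrow0$. This quadratic is strictly convex and has more than one zero, so its zero set is an ellipsoid. ∎

**Proof of Lemma 4.** Take the keys to be unit vectors. For each $j$ with $a_j>0$, let

$$
C_j=\Big\{q:\sum_{l:\,a_l<0}|a_l|\,e^{\langle q,k_l-k_j\rangle}<a_j\Big\}.
$$

This set is convex and contained in $\{u_a>0\}$. If $j$ and $l$ are joined in the graph and $w$ exposes their edge, then $tw\in C_j\cap C_l$ for large $t$. It therefore suffices to show that every component $U$ of $\{u_a>0\}$ meets some $C_j$.

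Fix $q\in U$. Let $B_t$ be a standard Brownian motion, and let $\tau$ be the exit time of $q+B_t$ from $U$. Since the keys are unit vectors,

$$
e^{-t/2}u_a(q+B_t)=\sum_j a_je^{\langle q,k_j\rangle}\,e^{\langle B_t,k_j\rangle-t/2}
$$

is a martingale. It vanishes at time $\tau$ when $\tau<\infty$, because $u_a=0$ on $\partial U$.

Let $\mathbb P_j$ be the law of Brownian motion with drift $k_j$. Optional stopping at $t\wedge\tau$ and the Cameron–Martin formula give

$$
0<u_a(q)=\sum_j a_je^{\langle q,k_j\rangle}\,\mathbb P_j(\tau>t).
$$

Letting $t\to\infty$, we find a $j$ with $a_j>0$ and $\mathbb P_j(\tau=\infty)>0$. Hence some path $q+B_t$ stays in $U$ forever and satisfies $B_t/t\to k_j$. Since $\langle k_j,k_l-k_j\rangle<0$ for all $l\neq j$, this path eventually lies in $C_j$. ∎

### A.10 Proof of the lemmas in Section A.6

**Proof of Lemma 5.** We first build a vector of weights that rules out centered ellipsoids with a margin. We then show that a linear term is too small to close this margin.

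*Step 1: the weights.* Let $P$ be the orthogonal projection of $\mathbb R^n$ onto $\mathbf 1^\perp$. Let $z$ be the point of least norm in the compact convex set

$$
\big\{P\,(k_j^\top Ak_j)_{j\le n}:A\succeq0,\ \operatorname{tr}A=1\big\}.
$$

In the notation of Fact A, $\|z\|^2=n\Gamma/d$. So w.h.p. $\|z\|\ge\gamma\sqrt d$ for a constant $\gamma>0$. Put $a=z/\|z\|$, with $a=0$ if $z=0$. By optimality of $z$, w.h.p.

$$
\sum_j a_j=0,\qquad \sum_j a_j\,k_j^\top Ak_j\ge\gamma\sqrt d\quad\text{for all }A\succeq0\text{ with }\operatorname{tr}A=1. \tag{5}
$$

Replacing any $k_j$ by $-k_j$ changes neither $a$ nor the law of the keys. The cross terms in the following expectation therefore vanish:

$$
\mathbb E\Big\|\sum_j a_jk_j\Big\|^2=\mathbb E\sum_j a_j^2\|k_j\|^2\le\mathbb E\max_j\|k_j\|^2\le Cd. \tag{6}
$$

*Step 2: the linear term is small.* Fix $\rho>0$. Since $n/d\to\infty$, w.h.p.

$$
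\Big\|\frac1n\sum_j k_jk_j^\top\Big\|\le2,\qquad \Big\|\frac1n\sum_j k_j\Big\|\le1.
$$

By Fact B, w.h.p. every half-space $\{\langle e,\cdot\rangle\ge\rho+1\}$ with $\|e\|=1$ also contains a key.

Suppose these events hold and the keys lie on an ellipsoid. Write its equation as

$$
k_j^\top Ak_j+\langle b,k_j\rangle=c,\qquad A\succ0,\quad\operatorname{tr}A=1. \tag{7}
$$

Averaging over $j$ gives $c\le2+\|b\|$. Also $\langle b,k_j\rangle\le c$ for every $j$, so $(\rho+1)\|b\|\le c$. Hence $\|b\|\le2/\rho$.

*Step 3: conclusion.* Multiply (7) by $a_j$, sum over $j$, and use (5). This gives

$$
\gamma\sqrt d\le\frac2\rho\Big\|\sum_j a_jk_j\Big\|.
$$

By (6) and Markov's inequality, an ellipsoid exists with probability at most $4C/(\gamma\rho)^2+o(1)$. Since $\rho$ is arbitrary, this probability tends to zero. ∎

**Proof of Lemma 6.** The hypothesis implies that any five of the vectors are linearly independent. Fix two of them, $x$ and $x'$, with midpoint $m$.

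*Step 1: a candidate hyperplane.* For a set $S$ of at most two other vectors, let $w_S$ be the shortest vector of the form

$$
m+\lambda(x-x')-\sum_{z\in S}\mu_z(z-m),\qquad\lambda\in\mathbb R,\quad\mu_z\ge0. \tag{8}
$$

Choose $S$ to minimize $\|w_S\|$, and among the minimizers take one of least size. Write $w=w_S$ and $r=\|w\|$. Linear independence gives $r>0$, and minimality of the size gives $\mu_z>0$ for all $z\in S$.

The first-order conditions say that $w$ is orthogonal to $x-x'$ and to each $z-m$ with $z\in S$. Therefore

$$
\langle w,x\rangle=\langle w,x'\rangle=\langle w,z\rangle=r^2\qquad(z\in S).
$$

Let $T\supseteq S$ consist of all vectors $z\ne x,x'$ in our collection with $\langle w,z\rangle\ge r^2$.

*Step 2: $T$ has at most two elements.* Otherwise choose distinct $z_1,z_2,z_3\in T$ that include $S$. Let $\operatorname{vol}$ denote the square root of the Gram determinant. By (8) and multilinearity,

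$$
\operatorname{vol}(w,x-x',z_1,z_2,z_3)=\Big(1+\sum_{z\in S}\mu_z\Big)\operatorname{vol}(x,x',z_1,z_2,z_3).
$$

Each of these five unit vectors has component at least $r$ along $w/r$. So each is within $\sqrt{1-r^2}$ of the line $\mathbb Rw$, and $x-x'$ is within twice that distance. Hadamard's inequality gives

$$
\operatorname{vol}(x,x',z_1,z_2,z_3)^2\le4r^2(1-r^2)^4\le(4/5)^5,
$$

where the maximum is attained at $r^2=1/5$. This contradicts the hypothesis.

*Step 3: conclusion.* Suppose some $z\in T$ had $\langle w,z\rangle>r^2$. Then $w-\epsilon(z-m)$ would be shorter than $w$ for small $\epsilon>0$, so $\|w_T\|<\|w_S\|$. Since $|T|\le2$, this contradicts the choice of $S$.

Hence $w$ exposes a face of the convex hull with vertex set $\{x,x'\}\cup T$. These vectors are linearly independent, so the face is a simplex. The segment $[x,x']$ is an edge of this face, and therefore of the hull. ∎
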